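\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\df}{\operatorname{df}}
\newcommand{\Bias}{\mathrm{Bias}^2}
\newcommand{\hbeta}{\hat\beta}
\newcommand{\ep}{\varepsilon}

\title{Does Interaction Always Dominate?\\
A Distribution-Free ANOVA of the Test Error\\ at the Interpolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The test error of a random feature model peaks when its width $p$ is close to the sample size $n$. Using the analysis of variance (ANOVA), Lin and Dobriban, and Adlam and Pennington, traced the peak to the interaction between the training samples and the initialization. This finding came from limiting formulas in solvable models, which leave open why it happens and how widely it holds.

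We prove that it is a general law. Take any architecture with i.i.d.\ neurons in the last hidden layer, any input distribution, and a target drawn like a neuron. Assume only that the feature matrix has full rank. For ridgeless regression with $p=n$, the bias and the two main effects of the sign of the test error add up to at most $2/(n+1)$. The rest is interaction. Their sum tends to zero whenever $p/n\to1$, uniformly over all models. For the squared error, the share of the interaction tends to one unless the error itself vanishes. We prove this for all polynomial networks of bounded degree with log-concave inputs and weights, and for general networks under uniform integrability and a weak spectral condition. We also show that, with noisy binary labels and $p/n\to1$, every linear interpolator has classification error tending to $1/2$.

The cause is the antisymmetry of the determinant, which makes leave-one-out errors negatively correlated under every distribution. Away from $p=n$, we use the upper bound theorem for polytopes. The proofs need no Gaussian equivalence.
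\end{abstract}

\section{Introduction}

A model with about as many parameters as training samples can just fit its data, and it then often predicts badly. This is the peak of the ``double descent'' curve \citep{belkin}. To locate its source, \citet{lin} and \citet{adlam} independently applied the analysis of variance (ANOVA) to two-layer networks with a random first layer. They found that the main effects $V_s$ of the samples and $V_i$ of the initialization are small at the peak. The dominant term is their interaction $V_{si}$.

This conclusion was read off from random matrix formulas, for isotropic inputs in a proportional limit. Lin and Dobriban say that they lack a full explanation for it, and they leave more general data to future work. There are thus two questions. Why is the interaction large? Is its dominance special to the solvable models?

We show that the dominance is forced by exchangeability and linear algebra. When $p=n$, the test error is a ratio of two determinants. It follows that the signs of two leave-one-out errors are negatively correlated, even after each is multiplied by an arbitrary function of its own data point. Many exchangeable variables can be negatively correlated only if their mean is small. So almost nothing survives averaging over the samples. Transposing the feature matrix exchanges samples and neurons, so almost nothing survives averaging over the initialization either. What remains is, by definition, the interaction.

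Most of our work goes into extending this argument to the whole regime $p/n\to1$, and from the sign of the error to its square.

\subsection{Related Works}

\citet{dascoli} gave a sequential variance decomposition for random features, and \citet{lin} and \citet{adlam} gave the symmetric one. Later calculations of risks and variances cover anisotropic data \citep{mel,atanasov}, polynomial scalings on the sphere \citep{hu}, and bagging \citep{patil}. These works give exact formulas, which we do not. They rely on features that are, or behave like, linear images of vectors with independent coordinates.

The closest distribution-free result is due to \citet{holz}, building on \citet{mourtada}. Under a full rank condition and finite second moments, label noise of variance $\sigma^2$ adds at least $\sigma^2\min(n,p)/(|n-p|+1)$ to the expected squared error. Lower bounds for general interpolators and near-interpolators appear in \citet{muthu} and \citet{ghosh}. These results concern the size of the error. They do not divide it between samples and initialization. We know of no earlier distribution-free theorem on that division. Peaks in classification error have been computed in Gaussian models \citep{gerace}.

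Our geometric tools are the upper bound theorem \citep{mcmullen} and the inequality of \citet{ww}. \citet{devroye} used bounds of this kind to show that a hyperplane through random points of a set nearly bisects the set. Their result is the antecedent of Lemma~\ref{lem:balance}(i). \citet{leroux} applied the Wagner--Welzl inequality after a projection, as we do in Lemma~\ref{lem:balance}(ii), to study neighborly polytopes. Our argument at $p=n$ is a relative of the Pauli bound on one-particle density matrices of fermions \citep{coleman}. Its conclusion is a form of noise sensitivity \citep{bks}.

\subsection{Our Contributions}

\begin{enumerate}
\item We prove a finite-sample, distribution-free ANOVA theorem for the sign of the test error (Theorem~\ref{thm:main}). It needs no moments, no independent coordinates and no large input dimension. It also gives a lower bound on the interaction in the squared error.

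\item We derive it from a result for arbitrary labels and arbitrary interpolators (Theorem~\ref{thm:one}). The sign of the error is unpredictable even from the test point, its label, and all but $k$ training samples, once $k\gg|n-p|+1$. The rate is optimal up to logarithms (Proposition~\ref{prop:sharp}).

\item We deduce that interpolating noisy labels near the threshold gives chance-level classification (Corollary~\ref{cor:coin}). For two-layer linear networks with $p=n$ and arbitrary labels, we characterize when the interaction dominates (Proposition~\ref{prop:linear}).

\item For the squared error of ridge regression, we prove that the bias and main effects are $o(1+V_{si})$ (Theorem~\ref{thm:mse}). For polynomial networks with log-concave inputs and weights, this holds for every covariance and every scaling of the input dimension.
\end{enumerate}

\subsection{Highlights and Implications}

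\paragraph{No feature design avoids the interaction.} The constants in Theorem~\ref{thm:main} are absolute. No activation function, weight distribution or pretrained representation changes them.

\paragraph{Either kind of averaging removes the peak.} The error left after averaging over initializations is $\Bias+V_s$, and after averaging over training sets it is $\Bias+V_i$. Under Theorem~\ref{thm:mse}, each is a vanishing fraction of the error at the peak.

\paragraph{Scope.} As in \citet{lin}, only the last layer is trained. Our general bounds on $V_s$ use a random target, as theirs do, and some condition on the labels is necessary there (Section~\ref{sec:linear}). We do not subdivide the variance due to label noise. Unlike Theorem~\ref{thm:main}, Theorem~\ref{thm:mse} makes distributional assumptions.

\section{ANOVA for Arbitrary Features and Data}

\subsection{Setup}

A neuron with parameter $w$ computes a real number $\varphi(x,w)$ from an input $x$, where $\varphi$ is any measurable function. For example, $\varphi(x,w)=\sigma(w^\top\Phi(x))$, where $\Phi$ is a fixed deep network. Let $x_0,\dots,x_n$ be i.i.d.\ inputs, and let $w_0,\dots,w_p$ be i.i.d.\ parameters independent of them. The training inputs are $X=(x_1,\dots,x_n)$, the test input is $x_0$, and the initialization is $W=(w_1,\dots,w_p)$.

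Let $z_j=(\varphi(x_j,w_a))_{a=1}^p$, and let $Z$ be the $n\times p$ matrix with rows $z_1^\top,\dots,z_n^\top$. Given training labels $Y=(y_1,\dots,y_n)^\top$ and a test label $y_0$, the ridge estimator and its test error are
\[
\hbeta=(Z^\top Z+n\lambda I_p)^{-1}Z^\top Y,\qquad r=y_0-z_0^\top\hbeta .
\]
For $\lambda=0$ we take the limit $\hbeta=Z^+Y$. Throughout, $m=|n-p|$ and $S=\sgn r$, with $\sgn0=0$.

In the \emph{teacher model}, the labels are $y_j=\varphi(x_j,w_0)$. When $\varphi(x,w)=x^\top w$ and $w$ is an isotropic Gaussian, this is the random linear target of \citet{lin}. If moreover $\lambda=0$ and $Z$ has rank $p$, the predictor depends only on the span of the weights, so Gaussian and orthogonal initializations are equivalent.

\subsection{The Decomposition and the Main Result}

For a square-integrable function $F$ of all the variables, define
\begin{align*}
\Bias(F)&=\E\big(\E[F\mid x_0,w_0]\big)^2,\\
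V_s(F)&=\E\big(\E[F\mid x_0,w_0,X]\big)^2-\Bias(F),\\
V_i(F)&=\E\big(\E[F\mid x_0,w_0,W]\big)^2-\Bias(F),\\
V_{si}(F)&=\E F^2-\Bias(F)-V_s(F)-V_i(F).
\end{align*}
These are the squared norms of four orthogonal components of $F$. For $F=r$, they are the quantities with the same names in \citet{lin}.

\medskip\noindent{\bf Remark.} For $F=r$, a single teacher neuron is no restriction. Consider a teacher $\sum_bc_b\varphi(\cdot,w_b^*)$ of any finite width, with fresh neurons $w_b^*$. Suppose the $c_b$ are centered, uncorrelated and independent of everything else, with $\sum_b\E c_b^2=1$. Since $r$ is linear in the labels, the cross terms vanish and the four quantities are unchanged. Independent centered label noise only adds further ANOVA terms, and does not change these four.

\medskip
Near the threshold $\E r^2$ is often infinite, whereas the ANOVA of $S$ always exists. It tells us what decides whether the network predicts too high or too low. For $k\ge1$, set
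\begin{equation}\label{eq:eps}
\ep(k,0)=\frac1{k+1},\qquad
\ep(k,m)=C_0\,\frac mk\,\log^2\Big(e+\frac km\Big)\quad(m\ge1),
\end{equation}
where $C_0$ is an absolute constant.

\begin{theorem}[The interaction dominates]\label{thm:main}
Consider the teacher model with $\lambda=0$, any $\varphi$, and any laws of $x$ and $w$. Suppose that $Z$ has full rank almost surely. Then
\[
\Bias(S)+V_i(S)\le\ep(n,m),\qquad \Bias(S)+V_s(S)\le\ep(p,m).
\]
Hence, with $\bar\ep=\ep(n,m)+\ep(p,m)$,
\[
V_{si}(S)\ge\PP(r\ne0)-\bar\ep .
\]
If $\E r^2<\infty$, then also
\begin{equation}\label{eq:transfer}
\sqrt{V_{si}(r)}\ \ge\ \E|r|-\sqrt{\bar\ep\,\E r^2}.
\end{equation}
Here $\bar\ep=2/(n+1)$ if $p=n$, and $\bar\ep\to0$ whenever $n\to\infty$ and $p/n\to1$.
\end{theorem}

\noindent{\bf Remarks.} (1) Full rank holds for networks of any depth with a non-polynomial analytic activation, weights with a density, and inputs with no atoms \citep{holz}. If it fails with probability $\delta$, as it can for ReLU, the proof gives the same bounds with each $\ep$ replaced by $(\sqrt\ep+2\sqrt\delta)^2$.

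(2) By \eqref{eq:transfer}, the share of $V_{si}(r)$ in $\E r^2$ is at least $(\E|r|)^2/\E r^2-o(1)$. For a centered Gaussian error this ratio is $2/\pi$, which already exceeds one half. Section~\ref{sec:mse} raises the share to one.

(3) The bound at $p=n$ is sharp within a factor of two. Let $\varphi(x,w)=1/(x+w)$, with $x,w>0$ having no atoms. Cauchy's determinant formula gives $S=\sgn\prod_{j=1}^n(x_0-x_j)(w_0-w_j)$. Thus $\Bias(S)+V_i(S)=\int_0^1(2t-1)^{2n}dt=1/(2n+1)$.

\subsection{Further Properties of the Error}

\subsubsection{Arbitrary Labels and Arbitrary Interpolators}

Theorem~\ref{thm:main} follows by applying the next result twice, once to the rows of $Z$ and once to its columns. This result needs no model for the labels.

\begin{theorem}[The sign of the error is unpredictable]\label{thm:one}
Let $(z_j,y_j)$, $0\le j\le n$, be i.i.d.\ from any law on $\R^p\times\R$ for which $Z$ has full rank almost surely. If $p\le n$, let $\hbeta$ be the least squares estimator. If $p>n$, let $\hbeta$ be any measurable function of the training data with $Z\hbeta=Y$. For $1\le k\le n$, let $\F_k$ be generated by $(z_0,y_0)$ and the training pairs with indices $j>k$. Then
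\begin{equation}\label{eq:one}
\E\big|\E[S\mid\F_k]\big|^2\le\ep(k,m).
\end{equation}
If $p=n$, this also holds with $S$ replaced by $\sgn(r)|r|^{\mathrm i\xi}$, for every $\xi\in\R$ (with value $0$ at $r=0$).
\end{theorem}

\noindent{\bf Remarks.} (1) The interpolation rule may depend on the true distribution, so the theorem covers every implicit bias.

(2) The last assertion shows that the sign is not special. Let $\psi(t)=2t/(1+t^2)$ and $c>0$. Then $\psi(r/c)$ is the average of $\sgn(r)|r/c|^{\mathrm i\xi}$ under the probability density $1/(2\cosh(\pi\xi/2))$. So at $p=n$ the bound $1/(k+1)$ holds for the softly truncated error $\psi(r/c)$, at every scale $c$.

\subsubsection{Classification at the Peak}

\begin{corollary}[Chance-level classification]\label{cor:coin}
In Theorem~\ref{thm:one}, suppose that $y\in\{-1,1\}$ and $\eta\le\PP(y=1\mid z)\le1-\eta$ for some $\eta>0$. Classify by the sign of $z_0^\top\hbeta$, breaking ties with a fair coin. Then
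\[
\Big|\PP(\text{misclassification})-\frac12\Big|\le\frac12\sqrt{\frac{\ep(n,m)}{\eta}} .
\]
\end{corollary}

A lower bound on expected squared error cannot give this, since a predictor can be huge and still have the correct sign. The corollary shows that any fixed amount of label noise removes all predictive value at the threshold, however informative the features are.

\subsubsection{Two-layer Linear Networks with Arbitrary Labels}\label{sec:linear}

The bound on $V_s$ cannot hold for all labels. In a linear network with input dimension $d=p=n$ and noisy labels, the predictor does not depend on $W$, so there is no interaction. For linear networks with $p=n<d$, we can say exactly what is needed. Here the ANOVA conditions on $(x_0,y_0)$ in place of $(x_0,w_0)$, and $X$ includes the training labels.

\begin{proposition}[A criterion for arbitrary labels]\label{prop:linear}
Let $\varphi(x,w)=x^\top w$ with $w\sim\N(0,I_d)$, and let $p=n$ and $\lambda=0$. Let $(x_j,y_j)$ be i.i.d.\ and independent of $W$. Suppose that, almost surely, $x_0,\dots,x_n$ are linearly independent and $y_0\neq0$. Let $N_n$ be the least squared norm of a vector in $\R^d$ that fits the $n$ training pairs, and $N_{n+1}$ the same with the test pair added. With $\Delta_n=\E[1-N_n/N_{n+1}]$,
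\[
1-\Delta_n-\frac1{n+1}\ \le\ V_{si}(S)\ \le\ 1-\frac4{\pi^2}\Delta_n .
\]
\end{proposition}

Thus $V_{si}(S)\to1$ if and only if $N_{n+1}/N_n\to1$ in probability. Also $\Delta_n\le\E\log(N_{n+1}/N_n)$, which telescopes. If the hypotheses hold for $n_0\le n<2n_0$, the average of $\Delta_n$ over this range is at most $n_0^{-1}\E\log(N_{2n_0}/N_{n_0})$. So the interaction dominates for most sample sizes, unless the norm grows exponentially in this sense.

\subsection{The Rate is Optimal}

\begin{proposition}[Lower bound]\label{prop:sharp}
Let $p\ge n$, $(z,y)\sim\N(0,I_{p+1})$ and $\hbeta=Z^+Y$. Then for $1\le k\le n$,
\[
\E\big(\E[S\mid\F_k]\big)^2\ge\frac{m+1}{8(m+k+1)} .
\]
\end{proposition}

For $k\ge m$, this matches \eqref{eq:one} up to a constant and the logarithmic factor. In particular, the condition $k/(m+1)\to\infty$ cannot be weakened.

\section{Squared Error}\label{sec:mse}

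We now return to the ANOVA of $r$ itself, and allow a ridge penalty. Let
\[
\df(\lambda)=\E\tr\big[Z^\top Z(Z^\top Z+n\lambda I_p)^{-1}\big],\qquad \df(0)=\E\operatorname{rank}Z,
\]
be the degrees of freedom of the fit. Being at the threshold now means $\df(\lambda)\sim n\sim p$. In the next theorem, $\varphi$, $\lambda$, the dimensions and the laws may all vary with $n$.

\begin{theorem}[The interaction dominates the squared error]\label{thm:mse}
Consider a sequence of teacher models with $\E\varphi(x,w)^2=1$, $\lambda\ge0$ and $\E r^2<\infty$, such that $n\to\infty$, $p/n\to1$ and $\df(\lambda)/n\to1$. Suppose that one of the following holds.
\begin{enumerate}
\item[(a)] The function $\varphi$ is a polynomial of bounded degree, and $x$ and $w$ have log-concave laws.
\item[(b)] The sequences $\varphi(x,w)^2$ and $r^2/(1+\E r^2)$ are uniformly integrable, and
\[
\lim_{t\downarrow0}\liminf_{n\to\infty}\df(t)/n=1.
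\]
\end{enumerate}
Then
\[
\Bias(r)+V_s(r)+V_i(r)=o\big(1+V_{si}(r)\big).
\]
In particular, $V_{si}(r)/\E r^2\to1$ if $\E r^2$ is bounded away from zero. If the approximation error $\E\min_\beta\E_{x_0}(y_0-z_0^\top\beta)^2$ is bounded away from zero, then also $V_{si}(r)\to\infty$.
\end{theorem}

\noindent{\bf Remarks.} (1) Case (a) allows arbitrary means and covariances, and any relation between the input dimension and $n$. In this case $\E r^2$ is finite for every $\lambda>0$. If $Z$ has full rank, all sufficiently small penalties satisfy $\df(\lambda)/n\to1$.

(2) Case (b) allows any activation and any data. Its condition on $r$ says that the mean squared error does not come from events of vanishing probability. Its last condition says that the spectrum of $Z^\top Z/n$ does not develop an atom at zero.

(3) The final assertion extends the divergence of $V_{si}$ found by \citet{lin} to these models. If $p$ random neurons cannot approximate the teacher, the error must diverge at the threshold, and it must do so through the interaction.

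\appendix
\section{Proofs}

We prove Theorem~\ref{thm:one} first, since Theorem~\ref{thm:main} depends on it. Each lemma is proved after the theorems that use it. The letter $C$ denotes an absolute constant that may change from line to line.

\subsection{Proof of Theorem \ref{thm:one}}

For $m\ge1$ we need the following lemma.

\begin{lemma}[Balanced signs]\label{lem:balance}
Let $K\ge m+1\ge2$ and $\rho^2=\frac{m+1}K\log\frac{eK}{m+1}$. Let $a_0,\dots,a_K$ be i.i.d.\ random vectors with a density.
\begin{enumerate}
\item[(i)] Suppose the $a_j$ lie in $\R^{K+m+1}$. Let $b\ne0$ be a random vector orthogonal to $a_1,\dots,a_K$, with $(b,a_1,\dots,a_K)$ independent of $a_0$. Then $\E\sgn(b^\top a_0)\le C\rho$.
\item[(ii)] Suppose the $a_j$ lie in $\R^{K-m}$. Let $v_0,\dots,v_K$ be nonzero random variables with $\sum_jv_ja_j=0$. Then $\frac1{K+1}\E\sum_j\sgn v_j\le C\rho$.
\end{enumerate}
\end{lemma}

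\begin{proof}[Proof of Theorem \ref{thm:one}]
Write $u_j=(z_j,y_j)$. In Steps 1--3 we assume that $u_j$ has a density. We also allow side information. That is, $u_j$ is a function of an observation $o_j$, the $o_j$ are i.i.d., the interpolator for $p>n$ may depend on $o_1,\dots,o_n$, and $\F_k$ is generated by $o_0,o_{k+1},\dots,o_n$. In these steps we condition on $o_{k+1},\dots,o_n$.

When $p\le n$, let $r_j$ be the error at point $j$ of the least squares fit to the other $n$ points among $0,\dots,n$. Thus $r_0=r$, and all $r_j$ are nonzero almost surely.

\medskip\noindent{\bf Step 1: the case $p=n$.}
Let $\chi(t)=\sgn(t)|t|^{\mathrm i\xi}$. On $\R\setminus\{0\}$ this function is multiplicative and has modulus one, and $\chi(-1)=-1$. The vectors $z_0,\dots,z_n\in\R^n$ satisfy a relation $\sum_jv_jz_j=0$ with all $v_j\ne0$. The residuals of the fit that omits point $j$ vanish except at $j$. Summing them against $v$ gives
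\begin{equation}\label{eq:null}
v_jr_j=\sum_{l=0}^nv_ly_l\qquad(0\le j\le n).
\end{equation}
Let $\ell$ be a nonzero linear functional that vanishes on $z_2,\dots,z_n$ and is chosen as a function of them. Then $v_0\ell(z_0)+v_1\ell(z_1)=0$, so
\begin{equation}\label{eq:ratio}
\frac{r_0}{r_1}=\frac{v_1}{v_0}=-\frac{\ell(z_0)}{\ell(z_1)} .
\end{equation}

Put $g(o_0)=\E[\chi(r_0)\mid o_0]$, $\gamma=\E|g|^2$ and $\zeta_j=\overline{g(o_j)}\chi(r_j)$ for $0\le j\le k$. The $\zeta_j$ are exchangeable, with $\E\zeta_j=\E|\zeta_j|^2=\gamma$. Given $o_2,\dots,o_n$, the observations $o_0,o_1$ are i.i.d. Therefore \eqref{eq:ratio} gives
\[
\E\,\zeta_0\overline{\zeta_1}
=-\E\Big|\E\big[\overline{g(o_0)}\chi(\ell(z_0))\mid o_2,\dots,o_n\big]\Big|^2\le0 .
\]
It follows that
\[
(k+1)^2\gamma^2=\Big|\E\sum_{j=0}^k\zeta_j\Big|^2\le\E\Big|\sum_{j=0}^k\zeta_j\Big|^2\le(k+1)\gamma ,
\]
and so $\gamma\le1/(k+1)$.

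\medskip\noindent{\bf Step 2: a conditional bound for $m\ge1$.}
Put $g(o_0)=\E[S\mid o_0]$, $h=\sgn g$ and $\Lambda=\log(e+k/m)$. Fix $t\in(0,1)$ such that $\mathcal A=\{|g|>t\}$ has probability $\alpha>0$. Let $I=\{1\le j\le k:o_j\in\mathcal A\}$ and $K=|I|$.

Condition on $o_0\in\mathcal A$, on $I$, and on the $n-K$ training observations outside $I$, which we call fixed. Write $\E'$ for the resulting expectation. The $K+1$ observations indexed by $I\cup\{0\}$ are then i.i.d. The vector $h(o_j)u_j=\pm u_j$ still has a density. We claim that
\begin{equation}\label{eq:cond}
\E'[h(o_0)S]\le C\sqrt{\frac{m\Lambda}{K+1}} .
\end{equation}
This is trivial if $K\le m$. Otherwise, the number $\rho$ of Lemma~\ref{lem:balance} satisfies $\rho^2\le Cm\Lambda/(K+1)$, and there are two cases.

Suppose $p>n$. The orthogonal complement of the fixed $u_j$ has dimension $p+1-(n-K)=K+m+1$. For $j\in I\cup\{0\}$, let $a_j$ be the projection of $h(o_j)u_j$ onto it. The vector $b=(-\hbeta,1)$ lies in this complement and is orthogonal to $a_j$ for $j\in I$. Moreover $\sgn(b^\top a_0)=h(o_0)S$. So Lemma~\ref{lem:balance}(i) gives \eqref{eq:cond}.

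Suppose $p<n$. The orthogonal complement of the fixed $z_j$ has dimension $p-(n-K)=K-m$. Let $a_j$ be the projection of $h(o_j)z_j$ onto it. Let $e_0,\dots,e_n$ be the residuals of least squares on all $n+1$ points. The leave-one-out formula says $e_j=(1-H_{jj})r_j$, where the leverage $H_{jj}$ is less than one. Hence $\sgn e_j=\sgn r_j$. Projecting the normal equations $\sum_je_jz_j=0$ gives
\[
\sum_{j\in I\cup\{0\}}v_ja_j=0,\qquad v_j=h(o_j)e_j .
\]
These $v_j$ are exchangeable under $\E'$, and $\sgn v_0=h(o_0)S$. So Lemma~\ref{lem:balance}(ii) gives \eqref{eq:cond}.

\medskip\noindent{\bf Step 3: integrating the bound.}
The variable $K$ is binomial with parameters $k,\alpha$ and is independent of $o_0$. Thus $\E(K+1)^{-1}\le1/(\alpha k)$. Averaging \eqref{eq:cond} and using Jensen's inequality,
\[
t\le\E\big[|g(o_0)|\ \big|\ o_0\in\mathcal A\big]
=\E[h(o_0)S\mid o_0\in\mathcal A]\le C\sqrt{\frac{m\Lambda}{\alpha k}} .
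\]
So $\PP(|g|>t)\le s/t^2$ for all $t\in(0,1)$, where $s=C^2m\Lambda/k$ and we may take $C\ge1$. If $s\le1$, then
\[
\E g^2\le\int_0^12t\min(1,s/t^2)\,dt=s+s\log(1/s)\le2s\Lambda .
\]
The final bound is trivial if $s>1$. This proves \eqref{eq:one} when there is a density.

\medskip\noindent{\bf Step 4: removing the density.}
Let $G_0,\dots,G_n$ be independent standard Gaussian vectors in $\R^{p+1}$. For $t>0$ set $o_j=(u_j,G_j)$ and $u_j^t=u_j+tG_j$. If $p\le n$, fit the perturbed data by least squares. If $p>n$, use the interpolator
\[
\hbeta^t=\hbeta+(Z^t)^+(Y^t-Z^t\hbeta).
\]
Let $r^t$ be the perturbed test error. Take $\chi$ as in Step 1, with $\xi=0$ if $m\ge1$. Steps 1--3 and Jensen's inequality give $\E|\E[\chi(r^t)\mid\F_k]|^2\le\ep(k,m)$, where $\F_k$ is now the $\sigma$-field in the theorem.

Fix $u_0,\dots,u_n$ with $Z$ of full rank. Near zero, $r^t$ is a smooth function of the perturbation $tG$, and its derivative in the test label is one. If $r\ne0$, then $\chi(r^t)\to\chi(r)$ as $t\to0$. If $r=0$, then $r^t/t$ converges to a nondegenerate centered Gaussian variable. Since $\chi$ is odd, $|\E_G\chi(r^t)|=|\E_G\chi(r^t/t)|\to0$. In both cases $\E_G\chi(r^t)\to\chi(r)$. Bounded convergence finishes the proof.
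\end{proof}

If $\hbeta=Z^+Y$ and $Z$ is rank deficient with probability $\delta$, the last limit fails on an event of probability at most $\delta$. This adds at most $2\sqrt\delta$ to the $L^2$ norm, as claimed after Theorem~\ref{thm:main}.

\subsection{Proof of Theorem \ref{thm:main}}

\begin{proof}
Given $(w_0,W)$, the pairs $(z_j,y_j)$ are i.i.d., and $S$ depends on $x_0$ only through $(z_0,y_0)$. Theorem~\ref{thm:one} with $k=n$ gives $\Bias(S)+V_i(S)\le\ep(n,m)$.

Next condition on $(x_0,X)$. For $0\le a\le p$, let $c_a=(\varphi(x_j,w_a))_{j=1}^n$. The pairs $(c_a,\varphi(x_0,w_a))$ are i.i.d., and $c_0=Y$. Since $(Z^+)^\top=(Z^\top)^+$,
\begin{equation}\label{eq:transpose}
r=\varphi(x_0,w_0)-c_0^\top(Z^\top)^+z_0 .
\end{equation}
This is the test error of a regression with $p$ samples, design $Z^\top$, label vector $z_0$ and test pair $(c_0,\varphi(x_0,w_0))$. Theorem~\ref{thm:one} with $k=p$ gives $\Bias(S)+V_s(S)\le\ep(p,m)$. The bound on $V_{si}(S)$ follows from $\E S^2=\PP(r\ne0)$.

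Finally, $V_{si}(F)=\|\mathcal PF\|_2^2$ for the orthogonal projection
\[
\mathcal PF=F-\E[F\mid x_0,w_0,X]-\E[F\mid x_0,w_0,W]+\E[F\mid x_0,w_0].
\]
We have $\|S-\mathcal PS\|_2^2\le\bar\ep$ and $\|\mathcal PS\|_2\le1$. Hence $\E|r|=\E[rS]\le\|\mathcal Pr\|_2+\sqrt{\bar\ep}\,\|r\|_2$, which is \eqref{eq:transfer}.
\end{proof}

\subsection{Proof of Lemma \ref{lem:balance}}

We use two published results.

\medskip\noindent{\bf Upper bound theorem} \citep{mcmullen}. A $d$-dimensional convex polytope with at most $d+l$ vertices has at most
\[
\binom{\lfloor d/2\rfloor+l}{l}+\binom{\lfloor(d-1)/2\rfloor+l}{l}\le2\binom{\lfloor d/2\rfloor+l}{l}
\]
facets.

\medskip\noindent{\bf Wagner--Welzl inequality} \citep[Corollary 3.7]{ww}. The convex hull of $q>d$ i.i.d.\ points with a density in $\R^d$ contains the origin with probability at most $2^{1-q}\sum_{i=0}^{q-d-1}\binom{q-1}i$.

\begin{proof}[Proof of Lemma \ref{lem:balance}]
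We have $(m+1)/K\le\rho\le1$. Put $q=\lceil\rho K\rceil$, so that $m+1\le q\le\min(K,2\rho K)$. Then
\begin{equation}\label{eq:binom}
2^{m+1}\sum_{i=0}^{m+1}\binom qi\le\Big(\frac{2eq}{m+1}\Big)^{m+1}\le e^{2\rho^2K}\le e^{2\rho q}.
\end{equation}

(i) Let $Q=\PP(b^\top a_0>0\mid b)$, so that $\E\sgn(b^\top a_0)=2\E Q-1$. Draw $q$ more independent copies $a_{K+1},\dots,a_{K+q}$. Call a $K$-subset of $\{1,\dots,K+q\}$ \emph{exposed} if some linear functional vanishes on its vectors and is positive on the other $q$. By exchangeability,
\[
\E Q^q\le\PP(\{1,\dots,K\}\text{ is exposed})
=\frac{\E\,\#\{\text{exposed sets}\}}{\binom{K+q}K}.
\]

Put $d=K+m$ and $l=q-m\ge1$. Almost surely, any $d+1$ of the vectors are linearly independent. If an exposed set exists, a small perturbation of its functional is positive on all $d+l$ vectors. Rescale the vectors by positive factors so that this functional equals one on each. Their convex hull is then a simplicial $d$-polytope, and each exposed set is the vertex set of a proper face. Every proper face lies in a facet, and a facet has $\binom dK=\binom dm$ vertex subsets of size $K$.

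Apply the upper bound theorem and the identity $\binom{K+q}K\binom qm=\binom{d+l}l\binom dm$. This gives
\[
\E Q^q\le2\binom qm\prod_{i=1}^l\frac{d/2+i}{d+i}
=2^{1-l}\binom qm\prod_{i=1}^l\Big(1+\frac i{d+i}\Big)
\le2^{m+1-q}\binom qme^{q^2/K}.
\]
By \eqref{eq:binom}, $\E(2Q)^q\le e^{4\rho q}$. Jensen's inequality gives $2\E Q-1\le e^{4\rho}-1\le C\rho$.

\medskip
(ii) Let $J$ be the number of positive $v_j$. Fix a set $I$ of $q$ indices. Project onto the orthogonal complement of the $K+1-q$ vectors outside $I$, which has dimension $q-m-1$. If $v_j>0$ for all $j\in I$, then the origin lies in the convex hull of the projected $a_j$, $j\in I$.

Given the vectors outside $I$, these projections are i.i.d.\ with a density. So this event has probability at most $2^{1-q}\sum_{i=0}^m\binom{q-1}i$. (When $q=m+1$, this bound equals one.) Averaging over $I$ and using \eqref{eq:binom},
\[
\E\Big(\frac{(J-q)_+}{K+1}\Big)^q\le\frac{\E\binom Jq}{\binom{K+1}q}\le2^{-q}e^{2\rho q}.
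\]
Jensen's inequality now gives
\[
\frac1{K+1}\E\sum_j\sgn v_j=\frac{2\E J}{K+1}-1\le4\rho+e^{2\rho}-1\le C\rho.\qedhere
\]
\end{proof}

\subsection{Proof of Corollary \ref{cor:coin}}

\begin{proof}
Let $q_\pm(z_0)=\E[\sgn(\pm1-z_0^\top\hbeta)\mid z_0]$ and $q(z_0)=\E[\sgn(z_0^\top\hbeta)\mid z_0]$. On the event $y_0=\pm1$ we have $\E[S\mid z_0,y_0]=q_\pm(z_0)$. Theorem~\ref{thm:one} with $k=n$ therefore gives $\eta\,\E(q_+^2+q_-^2)\le\ep(n,m)$. Since the sign function is monotone, $-q_+\le q\le-q_-$. Thus $\E q^2\le\ep(n,m)/\eta$. The misclassification probability is $(1-\E[y_0q(z_0)])/2$, and the claim follows.
\end{proof}

\subsection{Proof of Propositions \ref{prop:linear} and \ref{prop:sharp}}

Both proofs use Sheppard's formula: the signs of two centered jointly Gaussian variables with correlation $\rho$ have mean product $\frac2\pi\arcsin\rho$.

\begin{proof}[Proof of Proposition \ref{prop:linear}]
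Let $G$ be the Gram matrix of $x_0,\dots,x_n$, and $y=(y_0,\dots,y_n)^\top$. Given the data, the $n$ columns $(x_j^\top w_a)_{j=0}^n$ are i.i.d.\ $\N(0,G)$. So the line orthogonal to them has the law of the span of $v\sim\N(0,G^{-1})$. By \eqref{eq:null}, $S=\sgn(v_0)\sgn(v^\top y)$, which is nonzero almost surely. Hence $\E[S\mid\text{data}]=\frac2\pi\arcsin\rho$, where
\[
\rho^2=\frac{(G^{-1}y)_0^2}{(G^{-1})_{00}\,y^\top G^{-1}y}=1-\frac{N_n}{N_{n+1}} .
\]
The last equality uses $N_{n+1}=y^\top G^{-1}y=N_n+(G^{-1}y)_0^2/(G^{-1})_{00}$, which follows from block inversion. Therefore
\[
\frac4{\pi^2}\Delta_n\le\Bias(S)+V_s(S)\le\Delta_n .
\]
Theorem~\ref{thm:one}, applied given $W$, shows that $0\le V_i(S)\le1/(n+1)$. Subtracting from $\E S^2=1$ gives the result.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:sharp}]
Let $u_j=(z_j,y_j)$, and let $e$ be the last coordinate vector. Let $\Pi$ and $\Pi'$ project onto the orthogonal complements of $u_1,\dots,u_n$ and of $u_{k+1},\dots,u_n$. Their ranks are $m+1$ and $m+k+1$. Since $\hbeta$ has minimal norm, $(-\hbeta,1)=\Pi e/\|\Pi e\|^2$. So $S=\sgn(u_0^\top\Pi e)$.

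The variable $h=\sgn(u_0^\top\Pi'e)$ is $\F_k$-measurable. By rotation invariance, $B=\|\Pi e\|^2/\|\Pi'e\|^2$ has the $\mathrm{Beta}(\frac{m+1}2,\frac k2)$ law. Thus
\[
\E[hS]=\frac2\pi\E\arcsin\sqrt B\ge\frac2\pi\E\sqrt B .
\]
We have $\E B=(m+1)/(m+k+1)$ and $\E B^2\le3(\E B)^2$. H\"older's inequality gives $(\E\sqrt B)^2\ge(\E B)^3/\E B^2\ge\E B/3$. Hence
\[
\E(\E[S\mid\F_k])^2\ge(\E[hS])^2\ge\frac{4\,\E B}{3\pi^2}\ge\frac{\E B}8.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem \ref{thm:mse}}

In case (a) we use two inequalities of \citet{cw}. Let $f$ be a polynomial of degree at most $L$ that is not almost surely zero, under a log-concave law in any dimension. Then, with constants depending only on $L$,
\begin{equation}\label{eq:cw}
\E f^4\le C_L(\E f^2)^2,\qquad \PP\big(|f|\le t\,\E|f|\big)\le C_Lt^{1/L}\quad(t>0).
\end{equation}
In particular, $\varphi(x,w)^2$ is uniformly integrable in case (a) as well.

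Given $(w_0,W)$, let $\mathcal H$ be the span of $\varphi(\cdot,w_0),\dots,\varphi(\cdot,w_p)$ in $L^2$ of the input law. Let $D\le p+1$ be its dimension, let $u(x)\in\R^D$ list an orthonormal basis, and put $u_j=u(x_j)$. The error function of the fitted network is $b^\top u(x)$ for some $b\in\R^D$ that depends on the training data. Put
\[
R=\|b\|^2=\E_{x_0}r^2,\qquad T=\frac1n\sum_{j=1}^n(b^\top u_j)^2,
\]
so that $T$ is the training error. For $\theta\in(0,1)$, define
\[
A=\Big(n\theta I_D+\sum_{j=1}^nu_ju_j^\top\Big)^{-1},\qquad
a(x)=u(x)^\top Au(x),\qquad \tau=\theta(1+\tr A).
\]
We write $\|v\|_A^2=v^\top Av$, and $\E_x$ for the average over a fresh input. The first lemma is a version of Step 1 that retains magnitudes.

\begin{lemma}[Negative correlation with magnitudes]\label{lem:pauli}
Let $h(x)$ be a square-integrable function that may depend on $(w_0,W)$ but not on $X$. Put
\[
\Gamma=\int_0^\infty\big\|\E_x\big[h(x)e^{-t(1+a(x))}u(x)\big]\big\|_A^2\,dt .
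\]
Then $\E\Gamma\le\E h^2/(2n+2)$.
\end{lemma}

\begin{lemma}[Behavior of the training error]\label{lem:train}
Under the assumptions of Theorem~\ref{thm:mse}, $\E T\to0$.
\end{lemma}

\begin{lemma}[Behavior of $\tau$]\label{lem:trace}
Under the assumptions of Theorem~\ref{thm:mse}, $\lim_{\theta\downarrow0}\limsup_n\E\tau=0$. In case (a), this holds with the essential supremum of $\E[\tau\mid w_0,W]$ in place of $\E\tau$.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:mse}]
Let $h(x_0)=\E[r\mid x_0,w_0,W]$ and
\[
V=\Bias(r)+V_i(r)=\E h^2=\E[hr].
\]
Fix $\delta\in(0,1)$, and let $\mathcal G=\{\tau\le\delta^2\}$. By Lemma~\ref{lem:trace} and Markov's inequality, we can fix $\theta$ so that $\PP(\mathcal G^c)\le\delta$ for all large $n$. In case (a), we can arrange that this holds conditionally on $(w_0,W)$.

Put $t_0=\delta/(1+\tr A)$ and
\[
\omega(x)=\frac1{t_0}\int_0^{t_0}e^{-t(1+a(x))}dt\in(0,1].
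\]
Since $1-\omega\le t_0(1+a)$ and $\E_xa=\tr A$, we have $\E_x(1-\omega)\le\delta$. By Jensen's inequality, $\|\E_x[h\omega u]\|_A^2\le\Gamma/t_0$. Also $b^\top A^{-1}b=n(\theta R+T)$. The Cauchy--Schwarz inequality therefore gives
\[
\big(\E_{x_0}[h\omega r]\big)^2\le\frac\Gamma{t_0}\,n(\theta R+T)=n\Gamma\,\frac\tau\delta\Big(R+\frac T\theta\Big).
\]
On $\mathcal G$ we have $\tau/\delta\le\delta$, and $n\E\Gamma\le V$ by Lemma~\ref{lem:pauli}. Write $hr=h\omega r1_{\mathcal G}+h(1-\omega)r1_{\mathcal G}+hr1_{\mathcal G^c}$ and apply Cauchy--Schwarz again:
\begin{equation}\label{eq:three}
V\le\sqrt{\delta V\big(\E r^2+\E T/\theta\big)}
+\sqrt{V\,\E[r^2(1-\omega)]}
+\big|\E[hr1_{\mathcal G^c}]\big| .
\end{equation}

In case (a), \eqref{eq:cw} gives $\E_{x_0}[r^2(1-\omega)]\le(\delta\,\E_{x_0}r^4)^{1/2}\le\sqrt{C_L\delta}\,R$. Moreover $h(x_0)$ and $\mathcal G$ are independent given $(w_0,W)$. So $\E[h^21_{\mathcal G^c}]\le\delta V$, and the last term of \eqref{eq:three} is at most $\sqrt{\delta V\E r^2}$.

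In case (b), the variables $1-\omega$ and $1_{\mathcal G^c}$ take values in $[0,1]$ and have mean at most $\delta$. By uniform integrability, $\E[r^2(1-\omega)]$ and $\E[r^21_{\mathcal G^c}]$ are at most $\eta(\delta)(1+\E r^2)$, for a function $\eta$ that tends to zero with $\delta$. The last term of \eqref{eq:three} is at most $\sqrt{V\E[r^21_{\mathcal G^c}]}$.

In either case, divide \eqref{eq:three} by $\sqrt V$ (there is nothing to prove if $V=0$). Let $n\to\infty$, using Lemma~\ref{lem:train}, and then let $\delta\to0$. We obtain $\Bias(r)+V_i(r)=o(1+\E r^2)$.

As in \eqref{eq:transpose}, $r$ is also the test error of the model with inputs and neurons exchanged, with penalty $n\lambda/p$. This follows from $(Z^\top Z+n\lambda I)^{-1}Z^\top=Z^\top(ZZ^\top+n\lambda I)^{-1}$. The degrees of freedom of that model at penalty $t$ are $\df(tp/n)$, so it satisfies the same assumptions. Hence $\Bias(r)+V_s(r)=o(1+\E r^2)$ too. The four components sum to $\E r^2$, so the first two assertions follow.

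Finally, $h$ is an average of functions of the form $y_0-z_0^\top\beta$, and is therefore of that form itself. So $V$ is at least the approximation error. If the latter is bounded away from zero, then $V=o(1+V_{si}(r))$ forces $V_{si}(r)\to\infty$.
\end{proof}

\subsection{Proof of Lemmas \ref{lem:pauli}--\ref{lem:trace}}

We first record an identity. Let $U$ have rows $u_1^\top,\dots,u_N^\top$, let $\mu>0$, and put $P=(I_N+UU^\top/\mu)^{-1}$. For $i,j\in\{1,2\}$, let $a_{ij}=u_i^\top(\mu I+\sum_{l\ge3}u_lu_l^\top)^{-1}u_j$. By the Schur complement and Woodbury formulas, the leading $2\times2$ block of $P$ is the inverse of $I_2+(a_{ij})$. With $\Delta=(1+a_{11})(1+a_{22})-a_{12}^2$, this says
\begin{equation}\label{eq:block}
P_{11}=\frac{1+a_{22}}\Delta,\qquad P_{22}=\frac{1+a_{11}}\Delta,\qquad P_{12}=-\frac{a_{12}}\Delta .
\end{equation}

\begin{proof}[Proof of Lemma \ref{lem:pauli}]
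Condition on $(w_0,W)$. Expanding the square and integrating in $t$,
\[
\Gamma=\E_{x,x'}\Big[h(x)h(x')\frac{u(x)^\top Au(x')}{2+a(x)+a(x')}\Big].
\]
Fubini's theorem applies because the fraction has absolute value at most $1/2$.

Take $N=n+2$ independent inputs and $\mu=n\theta$, and define $M_{ij}=P_{ij}/(P_{ii}+P_{jj})$. The matrix $M$ is positive semidefinite, since $P$ is and
\[
M_{ij}=\int_0^\infty e^{-tP_{ii}}P_{ij}e^{-tP_{jj}}\,dt .
\]
Its diagonal entries equal $1/2$. By \eqref{eq:block}, $M_{12}=-a_{12}/(2+a_{11}+a_{22})$, so $\E[h(x_1)h(x_2)M_{12}]=-\E\Gamma$. By exchangeability,
\[
0\le\E\sum_{i,j}h(x_i)h(x_j)M_{ij}=\frac{n+2}2\,\E h^2-(n+2)(n+1)\,\E\Gamma .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:train}]
First let $\lambda>0$, and use \eqref{eq:block} with $U=Z$ and $\mu=n\lambda$. The training residual vector is $PY$, so $nT=Y^\top P^2Y\le Y^\top PY$. We have
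\[
-P_{12}=\sum_{l\ge0}\frac{a_{12}^{2l+1}}{(1+a_{11})^{l+1}(1+a_{22})^{l+1}} .
\]
Given $(w_0,W)$ and $x_3,\dots,x_n$, each term is a positive semidefinite kernel in $(x_1,x_2)$, by the Schur product theorem. The terms share a sign, so the partial sums are bounded by $|P_{12}|\le1$. Since $x_1,x_2$ are i.i.d., dominated convergence gives $\E[P_{12}y_1y_2]\le0$. Hence
\[
\E T\le\E[P_{11}y_1^2].
\]
This extends to $\lambda=0$ by taking a limit at fixed $n$. Now $0\le P_{11}\le1$ and $\E P_{11}=1-\df(\lambda)/n\to0$. Uniform integrability of $y_1^2$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:trace}]
\emph{Case (a).} Let $L$ bound the degree, and condition on $(w_0,W)$. We may assume $D\ge1$. Let $A_{-j}$ be $A$ with sample $j$ omitted, and put $a_j=u_j^\top A_{-j}u_j$. By the Sherman--Morrison formula,
\[
n\theta\tr A=D-\sum_{j=1}^nu_j^\top Au_j=D-n+\sum_{j=1}^n\frac1{1+a_j}.
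\]
As a function of $x_j$, the variable $a_j$ is a nonnegative polynomial of degree at most $2L$, with mean $\tr A_{-j}$. By \eqref{eq:cw}, the event $a_j\le\theta^{1/4}\tr A_{-j}$ has probability at most $C_{2L}\theta^{1/(8L)}$. Since $\tr A_{-j}\ge\tr A$, outside this event we have $a_j\ge\theta^{-1/4}$ whenever $\tr A>\theta^{-1/2}$. Splitting according to the last condition,
\[
\E[\tau\mid w_0,W]\le\theta+\theta^{1/2}+\frac{m+1}n+C_{2L}\theta^{1/(8L)}+\theta^{1/4}.
\]
Since $m/n\to0$, the claim follows.

\medskip\noindent\emph{Case (b).} Let $\nu$ be the number of eigenvalues of $n^{-1}\sum_ju_ju_j^\top$ that are at most $\theta^{1/2}$. Then
\[
n\theta\tr A\le\nu+(p+1)\theta^{1/2}.
\]
On a $\nu$-dimensional subspace of $\mathcal H$, the empirical squared norm is at most $\theta^{1/2}$ times the population squared norm. The $p$ neurons of the network span a subspace of codimension at most one in $\mathcal H$. So, with $\Sigma=\E_{x_0}z_0z_0^\top$, there is a subspace of $\R^p$ of dimension at least $\nu-1$ on which
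\[
\|Z\beta\|^2/n\le\theta^{1/2}\beta^\top\Sigma\beta .
\]
At most $\theta^{1/4}\tr\Sigma$ eigenvalues of $\Sigma$ exceed $\theta^{-1/4}$. By the min--max principle, at least $\nu-1-\theta^{1/4}\tr\Sigma$ eigenvalues of $Z^\top Z/n$ are at most $\theta^{1/4}$. The expected number of such eigenvalues is at most $2(p-\df(\theta^{1/4}))$, and $\E\tr\Sigma=p$. Thus
\[
\E\nu\le1+\theta^{1/4}p+2\big(p-\df(\theta^{1/4})\big).
\]
Divide by $n$, let $n\to\infty$, and then let $\theta\to0$.
\end{proof}

\end{document}
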